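\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newcommand{\ed}{\stackrel{\triangle}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sel}{\widehat{\mathcal{S}}}
\newcommand{\IPCS}{\mathrm{IPCS}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Ranking and Selection in the Low-Confidence Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what the Bellman equation of Bayesian ranking and selection prescribes when the whole budget carries little information relative to the prior. For any number of normal alternatives with a common sampling variance, equal prior means and arbitrary prior variances, we find the limit of the optimal probability of correct selection when the largest posterior mean is selected. The optimum is approached by sampling the most uncertain alternative when it trails, and the last-ranked alternative when it leads. If the most uncertain alternative is unique and each alternative holds less than half of the prior precision, then every policy that attains this optimum has, to first order, the \emph{worst} possible expected opportunity cost. For equal prior variances the two criteria agree, and the optimal policies are those that concentrate on the two largest posterior means.
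\end{abstract}

\begin{IEEEkeywords}
ranking and selection, stochastic control, Bayesian, low-confidence scenario, induced correlation.
\end{IEEEkeywords}

\section{Introduction}
This paper concerns the ranking and selection (R\&S) problem, in which a fixed budget of simulation replications is spent on finitely many alternatives in order to find the one with the largest mean. In the Bayesian setting, a procedure is judged by its integrated probability of correct selection (IPCS) or by its expected opportunity cost (EOC). Most optimality results are of two kinds. The first concerns sampling ratios for a large budget (\cite{chen2000}, \cite{glynn2004}, \cite{russo2020}; see \cite{li2026} for a recent assessment). The second concerns special cases: the knowledge gradient (KG), for example, is exactly optimal for one replication or two alternatives (\cite{frazier2008}).

\cite{peng2018} derived the Bellman equation for the optimal allocation and selection (A\&S) policy, and obtained an approximately optimal allocation policy (AOAP) from it. They singled out the \emph{low-confidence scenario}, in which the means are close, the noise is large and the budget is small. There the IPCS of a standard procedure can fall as replications are added, an effect traced to induced correlations in \cite{peng2015} and \cite{peng2018b}. The role of the selection policy was studied in \cite{peng2016}. To counter the effect, \cite{peng2018} added a correlation feature to AOAP, and reported a much larger IPCS than those of KG, optimal computing budget allocation, and equal allocation (EA).

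These remedies rest on approximations of the value function. We ask what the \emph{optimal} allocation policy does in this scenario, and what is gained by raising the IPCS there. To our knowledge, neither question has been answered for three or more alternatives.

We answer both in the limit of low confidence. Suppose that the prior means are equal and that, as in the experiments of \cite{peng2018}, the largest posterior mean is selected. Let $p_1\geq p_2$ be the two largest prior probabilities of being best, and let $q_1$ be the share of the total prior precision held by the most uncertain alternative. Then the optimal IPCS tends to
$$(1-q_1)p_1+q_1p_2$$
(Theorem \ref{thm3}). For the pattern of variances in those experiments, we also obtain the limiting value function at every state. The optimal policy spends the budget on keeping a predetermined alternative in the lead. Under a condition that holds in those experiments, every policy attaining the optimal IPCS makes the smallest possible first-order reduction in EOC (Theorem \ref{thm4}). When the prior variances are equal, the conflict disappears, and the original single-feature AOAP is first-order optimal for both criteria (Theorem \ref{thm6}).

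Two ideas are taken from other fields. One of our upper bounds uses the solution in \cite{mcnamara1983} of a one-dimensional variance control problem. For equal prior variances we use the interchange argument of \cite{castanon1995}, who showed that it is optimal to inspect either of the two likeliest locations of a single hidden object when the observations are symmetric. Brownian versions of that scanning problem are studied in \cite{ernst2020} and, with exact optimal strategies for a fixed horizon, in \cite{scan2026}. A related model with a running cost is due to \cite{ke2016}. The limit problem in Section \ref{eq} is also a weak-signal limit of scanning, so we claim no priority for its optimal rule. The contribution of that section is the guarantees for independent normal priors. Our main results, in Section \ref{opt}, concern a different control problem, with unequal speeds and a discontinuous reward.

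The paper proceeds as follows. Section \ref{pf} defines the low-confidence limit, and Section \ref{dc} expresses the loss of a policy through a diffusion. Section \ref{opt} determines the optimal IPCS and its opportunity cost, and Section \ref{eq} treats equal prior variances. Section \ref{num} evaluates the formulas in two examples, and Section \ref{con} concludes.

\section{Problem Formulation}\label{pf}
There are $k\geq3$ alternatives with independent unknown means $\mu_i\sim N(\mu_i^{(0)},s_i)$. We choose the unit and the labels so that
$$1=s_1\geq s_2\geq\cdots\geq s_k>0.$$
Given the means, replications are independent, and those of alternative $i$ are $N(\mu_i,\sigma^2)$ with $\sigma^2$ known. An allocation policy $\mathcal{A}$ assigns each of $T$ replications on the basis of the earlier ones. If $t_i$ of the first $t$ replications go to alternative $i$, then under any policy the posteriors are independent and normal, with means $\mu_i^{(t)}$ and variances
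$$\nu_i^{(t)}=\frac{s_i}{1+t_is_i/\sigma^2}$$
(\cite{peng2018}, Section III). Unless stated otherwise, the selection policy is $\Sel\ed\arg\max_i\mu_i^{(T)}$, with ties going to the smallest index. The IPCS is the probability, averaged over the prior, that the selected alternative has the largest mean.

The precision of the whole budget, relative to the smallest prior precision, is
$$\varepsilon\ed T/\sigma^2.$$
Sampling moves the posterior means by amounts of order $\sqrt\varepsilon$, so we write $\mu_i^{(0)}=\sqrt\varepsilon\,x_i$. In the \emph{low-confidence limit}, $k$, $s$ and $x$ are fixed while $T\to\infty$ and $\varepsilon\to0$, at any relative rate. A policy then means a sequence of policies, and unlabeled limits refer to this sequence. We take $\varepsilon\leq1$. All $O(\cdot)$ terms are uniform over policies. Define
$$X_i(t/T)\ed\mu_i^{(t)}/\sqrt\varepsilon,\qquad M\ed\max_iX_i,\qquad h\ed\Big(\sum_{i=1}^k1/s_i\Big)^{-1},\qquad q_i\ed h/s_i .$$
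Thus $q_i$ is the share of alternative $i$ in the total prior precision, and $q_1\leq\cdots\leq q_k$.

The EOC is $\E[\max_i\mu_i-\mu_{\Sel}]=\E[\max_i\mu_i]-\sqrt\varepsilon\,\E[M(1)]$. Sampling therefore lowers it by $\sqrt\varepsilon\,G$, where
$$G\ed\E[M(1)]-\max_ix_i$$
will be called the \emph{gain} of the policy.

For the IPCS, let $\pi_i(m,\nu)$ be the probability that the $i$th of $k$ independent $N(m_j,\nu_j)$ variables is the largest, and let $p_i\ed\pi_i(0,s)$. Differentiating the normal density shows that the first two derivatives of $\pi_i$ are bounded for $m\in\mathbb{R}^k$ and $\nu_j\in[s_j/2,s_j]$. Hence
\begin{equation}\label{taylor}
\pi_i(\mu^{(T)},\nu^{(T)})=p_i+\sqrt\varepsilon\,\nabla_m\pi_i(0,s)\cdot X(1)+O\big(\varepsilon(1+|X(1)|^2)\big).
\end{equation}
Since $\E|X(1)-x|^2\leq1$ by (\ref{dx}) below, every selection policy $\mathcal S$ satisfies
\begin{equation}\label{lead}
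\IPCS=\sum_{i=1}^kp_i\,P(\mathcal S=i)+O(\sqrt\varepsilon).
\end{equation}
The number $p_i$ is a centered normal orthant probability with the induced correlations $s_i/\sqrt{(s_i+s_j)(s_i+s_l)}$, for distinct $j,l\neq i$. If $s_i>s_{i'}$, each of these exceeds the corresponding correlation for $i'$. A nondegenerate orthant probability is strictly increasing in each correlation (\cite{plackett1954}). Therefore $p_1\geq\cdots\geq p_k$, and $p_1>p_2$ if $s_1>s_2$.

\section{Low-Confidence R\&S as Diffusion Control}\label{dc}
Section \ref{emb} embeds the posterior means in a Brownian motion, and Section \ref{loss} derives two identities for the loss of an arbitrary policy. This section and Theorem \ref{thm2} use only $0<s_i\leq1$, and not the order of the $s_i$.

\subsection{Brownian Embedding}\label{emb}
If alternative $i$ is sampled at step $t+1$, its posterior mean receives a centered normal increment with variance $\nu_i^{(t)}\nu_i^{(t+1)}/\sigma^2$. The standardized increments are i.i.d.\ and determine the observations, so we may take them to be the scaled increments of a Brownian motion $W$ on the grid $\{t/T\}$. This extends $X$ to all times $r\in[0,1]$, with
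\begin{equation}\label{dx}
dX_i=\one\{I=i\}\,s_i\,dN,\qquad dN=\gamma\,dW,\qquad (1+\varepsilon)^{-1}\leq\gamma\leq1,\qquad X(0)=x.
\end{equation}
The sampled alternative $I$ and the factor $\gamma$ are constant during each step and known at its start. Let $\omega$ be the largest oscillation of $W$ over one step. No coordinate moves by more than $\omega$ during a step, and $\E[\omega^2]\to0$.

Let $J\ed\one\{X_I>\max_{j\neq I}X_j\}$ indicate that the leader is being sampled. Tanaka's formula on each step gives
\begin{equation}\label{dm}
dM=Js_I\,dN+dK,\qquad K(0)=0,
\end{equation}
where $K$ is continuous, nondecreasing, and grows only when $X_I=\max_{j\neq I}X_j$. By (\ref{dx}) and (\ref{dm}), the following hold uniformly over policies, $T$ and $\varepsilon$: the laws of $X$ are tight in $C[0,1]$, the variables $\sup_r|X(r)|$ and $K(1)$ are bounded in $L^2$, and
\begin{equation}\label{tail}
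\E[K(1)-K(1-\kappa)]=\E[M(1)-M(1-\kappa)]\leq\sqrt\kappa,\qquad 0<\kappa<1.
\end{equation}

We use three functions of the state:
$$a\ed\frac{M-X_1}{s_1},\qquad b\ed\sum_{i=1}^k\frac{M-X_i}{s_i},\qquad y\ed\sum_{i=2}^k\frac{X_1-X_i}{s_i}=b-\frac{a}{q_1}.$$
We write $a(r)$ for the value at time $r$ and $a_x$ for the value at state $x$, and similarly for $b$ and $y$. Note that $0\leq a\leq b$ and $|y|\leq b/q_1$, and that $\Sel=1$ exactly when $a(1)=0$. With $\rho\ed(1-q_1)/q_1$, we have $dy=\rho\,dN$ when $I=1$ and $dy=-dN$ otherwise.\\

\noindent\underline{Near Ties:}\\

No policy can hold all the posterior means close together. Bounds of this kind are known for controlled martingales (\cite{armstrong2016}), and the following argument is enough here. The volatility of $y$ lies between $c_0=\min(1,\rho)/2$ and $c_1=\max(1,\rho)$. Put $\alpha=c_0^2/(2c_1^2)$ and $H(y,\theta)=\theta^{-\alpha}\exp(-y^2/(2c_1^2\theta))$. For $c\in[c_0,c_1]$,
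$$\frac{c^2}{2}\,\partial_y^2H=\Big(\frac{c^2y^2}{2c_1^4\theta^2}-\frac{c^2}{2c_1^2\theta}\Big)H\leq\Big(\frac{y^2}{2c_1^2\theta^2}-\frac{\alpha}{\theta}\Big)H=\partial_\theta H.$$
It\^o's formula gives $\E[H(y(r),\kappa^2)]\leq H(y(0),r+\kappa^2)\leq r^{-\alpha}$. Thus, for every policy and all $r\in(0,1]$ and $\kappa>0$,
\begin{equation}\label{anti}
P(b(r)\leq q_1\kappa)\leq P(|y(r)|\leq\kappa)\leq2(\kappa^2/r)^\alpha.
\end{equation}

\subsection{Loss of a Policy}\label{loss}
Let $Z$ be standard normal. For $z\geq0$ and $\theta>0$, define
$$\psi_\theta(z)\ed\E[(\sqrt\theta|Z|-z)^+],\quad F_\theta(z)\ed P(\sqrt\theta|Z|>z),\quad f_\theta(z)\ed\sqrt{\frac{2}{\pi\theta}}\,e^{-z^2/(2\theta)},\quad g_\theta(z)\ed\frac{z}{\theta}f_\theta(z).$$
Then $\psi'=-F$, $F'=-f$, $f'=-g$, $\partial_\theta\psi=f/2$ and $\partial_\theta F=g/2$. With a fraction $\theta$ of the budget remaining, our candidates for the largest probability of selecting alternative 1 and for the smallest value of $\E[M(1)]$ are
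\begin{equation}\label{uw}
u(x,\theta)\ed F_\theta(a_x)-q_1F_\theta(b_x),\qquad w(x,\theta)\ed\max_ix_i+h\,\psi_\theta(b_x).
\end{equation}
Consider the following conditions on a policy, each meant in probability and for every $\kappa>0$:
\begin{itemize}
\item[(i)] $\int_0^1J\,dr\to0$ (the leader is not sampled);
\item[(ii)] $\int_0^1\one\{b>\kappa\}\,dK\to0$ (the lead is contested only when all alternatives are close);
\item[(iii)] $\int_0^1\one\{I\neq1,\ a>\kappa\}\,dr\to0$ (alternative 1 is sampled whenever it trails).
\end{itemize}

\begin{theorem}\label{thm1}
Let $\beta_i\ed(1-2q_i)/q_i^2$. For every policy and every $\delta\in(0,1]$,
\begin{equation}\label{idu}
u(x,1+\delta)-\E[u(X(1),\delta)]=R_\delta+O(\varepsilon/\delta),
\end{equation}
where, with $\theta=1+\delta-r$,
\begin{align*}
R_\delta\ed{}&\frac12\,\E\int_0^1\one\{I\neq1\}\Big(1-J\frac{s_I^2}{s_1^2}\Big)g_\theta(a)\,dr+\frac{q_1}{2}\,\E\int_0^1J\beta_I\,g_\theta(b)\,dr\\
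&+\frac{1}{s_1}\,\E\int_0^1\big(f_\theta(a)-f_\theta(b)\big)\,dK.
\end{align*}
In addition,
\begin{equation}\label{idw}
\E[M(1)]-w(x,1)=\frac h2\,\E\int_0^1J\beta_I\,f_{1-r}(b)\,dr+\E\int_0^1\big(1-F_{1-r}(b)\big)\,dK+O(\varepsilon).
\end{equation}
Conditions (i)--(iii) imply $R_\delta\to0$ for each $\delta$. Conditions (i) and (ii) imply $\E[M(1)]\to w(x,1)$.
\end{theorem}
\begin{IEEEproof}
By (\ref{dx}) and (\ref{dm}),
$$da=\lambda\,dN+\frac{dK}{s_1},\qquad db=\Big(\frac{J}{q_I}-1\Big)dN+\frac{dK}{h},\qquad\text{where }\lambda\ed\frac{Js_I}{s_1}-\one\{I=1\}.$$
Also $(J/q_I-1)^2=1+J\beta_I$. Up to martingale terms with bounded integrands, It\^o's formula gives
\begin{align*}
dF_\theta(a)&=\tfrac12(\gamma^2\lambda^2-1)\,g_\theta(a)\,dr-f_\theta(a)\,dK/s_1,\\
dF_\theta(b)&=\tfrac12\big(\gamma^2(1+J\beta_I)-1\big)\,g_\theta(b)\,dr-f_\theta(b)\,dK/h.
\end{align*}
Since $g_\theta\leq1/\delta$, replacing $\gamma$ by one costs $O(\varepsilon/\delta)$. If $I=1$, then either $J=0$ and $\lambda^2=1$, or $J=1$ and $a=0$. In both cases $(1-\lambda^2)g_\theta(a)=0$. Together with $q_1/h=1/s_1$, this proves (\ref{idu}). Similarly, up to a martingale term,
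$$dw(X,1-r)=\tfrac h2\big(\gamma^2(1+J\beta_I)-1\big)f_{1-r}(b)\,dr+\big(1-F_{1-r}(b)\big)\,dK.$$
Here $f_{1-r}\leq(1-r)^{-1/2}$ is integrable and $0\leq\psi_{1-r}\leq\sqrt{1-r}$. We can therefore integrate up to $r=1$, which proves (\ref{idw}).

The integrals in (i)--(iii) are bounded in $L^2$, so their convergence also holds in mean. For fixed $\delta$ there is a constant $C_\delta$ such that
$$g_\theta(a)\leq C_\delta\min(a,1),\qquad 0\leq f_\theta(a)-f_\theta(b)\leq C_\delta\min(b,1).$$
The three terms of $R_\delta$ then vanish by (iii), (i) and (ii), respectively. In (\ref{idw}), the first term vanishes under (i), because $\int J(1-r)^{-1/2}dr\leq2(\int J\,dr)^{1/2}$. Since $1-F_\kappa(\kappa)\leq\sqrt\kappa$, the second integral is at most
$$\int_0^1\one\{b>\kappa\}\,dK+K(1)-K(1-\kappa)+\sqrt\kappa\,K(1).$$
Apply (ii) and (\ref{tail}), and then let $\kappa\to0$.
\end{IEEEproof}
\noindent\textbf{Remark.} If $s_1$ is the largest prior variance and all $q_i\leq1/2$, then every integrand in $R_\delta$ and in (\ref{idw}) is nonnegative. The two identities penalize nearly the same behavior, although the first measures the distance from a maximum and the second the distance from a minimum.

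\section{Analysis of Optimal Allocation Policy}\label{opt}
Section \ref{lag} gives a policy that attains both functions in (\ref{uw}). Section \ref{ipcs} determines the optimal IPCS, and Section \ref{eoc} determines the EOC of all policies that attain it.

\subsection{Laggard Policy}\label{lag}
Define the \emph{laggard policy} by
\begin{equation}\label{L}
A_{t+1}=\begin{cases}1,&\text{if }\mu_1^{(t)}<\max_{i\neq1}\mu_i^{(t)},\\ \arg\min_{i\neq1}\mu_i^{(t)},&\text{otherwise,}\end{cases}
\end{equation}
with ties in the minimum broken arbitrarily.

\begin{theorem}\label{thm2}
Policy (\ref{L}) satisfies (i)--(iii). Under this policy,
$$P(a(1)=0)\to u(x,1),\qquad \E[M(1)]\to w(x,1).$$
\end{theorem}
\begin{IEEEproof}
A step with $I\neq1$ starts with $a=0$, so $a\leq\omega/s_1$ throughout that step. This gives (iii).

Let $\tau$ be the first grid time at which $a=0$, with $\tau=\infty$ if there is none. Before $\tau\wedge1$, only alternative 1 is sampled, and it starts each step below $M(0)$. Hence $0\leq M-M(0)\leq\omega$ on $[0,\tau\wedge1]$. By (\ref{dm}), and by It\^o's formula for $(M-M(0))^2$,
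\begin{equation}\label{ph1}
\E[K(\tau\wedge1)]\leq\E[\omega],\qquad \frac{s_1^2}{4}\,\E\int_0^{\tau\wedge1}J\,dr\leq\E[\omega^2].
\end{equation}

We next claim that
\begin{equation}\label{pack}
\max_{i\geq2}X_i(r)-\min_{i\geq2}X_i(r)\leq\omega\quad\text{at every grid time $r>\tau$ with $a(r)>0$.}
\end{equation}
Let $r'$ be the last grid time before $r$ with $a=0$. In the following step, the smallest coordinate $X_j$ was sampled, and it overtook the largest coordinate $X_1$. After that step, $X_2,\ldots,X_k$ all lie in $[X_j(r'),X_j(r'+1/T)]$, which has length at most $\omega$. They do not move again before $r$, and the claim follows.

Now consider any time $r>\tau$ at which $X_I=M$. This includes the times with $J=1$ and the times at which $K$ grows. If $I\neq1$, then $X_I$ was the smallest coordinate at the start of the step, so all coordinates are within $\omega$ of $M$. If $I=1$, then $X_1$ started the step below the maximum of the others, so by (\ref{pack}) all coordinates are within $2\omega$ of $M$. In either case $b\leq2\omega/h$. With (\ref{ph1}), this proves (ii) and shows that $\int J\one\{b>\kappa\}dr\to0$. By (\ref{anti}), $\E\int\one\{b\leq\kappa\}dr$ is uniformly small for small $\kappa$, so (i) holds.

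Theorem \ref{thm1} now gives $\E[M(1)]\to w(x,1)$ and $\E[u(X(1),\delta)]\to u(x,1+\delta)$. To remove $\delta$, note that
\begin{equation}\label{smooth}
\big|u(X(1),\delta)-\one\{a(1)=0\}\big|\leq F_\delta(a(1))\one\{a(1)>0\}+F_\delta(b(1)).
\end{equation}
If $a(1)>0$, then either $\tau=\infty$ and $a(1)=a_x-N(1)$, or $b(1)\leq a(1)+\omega/h$ by (\ref{pack}). Since $\sup_r|N(r)-W(r)|\to0$ in $L^2$,
$$\limsup P(0<a(1)\leq\kappa)\leq P(|a_x-Z|\leq\kappa)+\limsup P(b(1)\leq2\kappa),$$
which tends to zero with $\kappa$ by (\ref{anti}). Thus the upper limit of the expectation of (\ref{smooth}) tends to zero with $\delta$, which proves the theorem.
\end{IEEEproof}
\noindent\textbf{Remark.} Once alternative 1 has led, its lead can be challenged only after every other alternative has been brought up to its level. Each of those alternatives absorbs budget on the way, and this is what protects the lead.

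\subsection{Optimal Probability of Correct Selection}\label{ipcs}
\begin{theorem}\label{thm3}
Suppose that $x=0$ or that $s_2=\cdots=s_k$. Then
\begin{equation}\label{main}
\sup_{\mathcal A}\IPCS\to p_2+(p_1-p_2)\,u(x,1).
\end{equation}
If $s_2=\cdots=s_k$, policy (\ref{L}) attains this limit. If $x=0$, the limit equals $(1-q_1)p_1+q_1p_2$. If $x=0$ and $q_k\leq1/2$, then also
$$\inf_{\mathcal A}\IPCS\to(1-q_k)p_k+q_kp_{k-1}.$$
\end{theorem}
\begin{IEEEproof}
By (\ref{lead}),
\begin{equation}\label{two}
\IPCS\leq p_2+(p_1-p_2)P(\Sel=1)+O(\sqrt\varepsilon),
\end{equation}
with equality if $s_2=\cdots=s_k$. Since $\one\{a=0\}\leq F_\delta(a)$, identity (\ref{idu}) gives
\begin{equation}\label{upper}
P(\Sel=1)+R_\delta\leq u(x,1+\delta)+\E[F_\delta(b(1))]+O(\varepsilon/\delta).
\end{equation}
By (\ref{anti}), $\E[F_\delta(b(1))]$ and $\E[F_\delta(|y(1)|)]$ tend to zero with $\delta$, uniformly over policies, $T$ and $\varepsilon$.

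Suppose first that $s_2=\cdots=s_k$. Then $q_k=(1-q_1)/(k-1)<1/2$, so $R_\delta\geq0$. Taking the limit in (\ref{upper}) and then letting $\delta\to0$ gives $\limsup P(\Sel=1)\leq u(x,1)$. Theorem \ref{thm2} completes this case.

Now let $x=0$, with arbitrary prior variances. For the upper bound, define
$$U(y,\theta)\ed\begin{cases}1-q_1F_\theta(y),&y\geq0,\\(1-q_1)F_\theta(-y/\rho),&y<0.\end{cases}$$
At $y=0$, both pieces have value $1-q_1$, first derivative $q_1f_\theta(0)$ and second derivative zero. For $y\geq0$, $U$ is concave in $y$ and $2\partial_\theta U=\partial_y^2U$. For $y<0$, it is convex and $2\partial_\theta U=\rho^2\partial_y^2U$. Since $q_1\leq1/2$, we have $\rho\geq1$, and therefore $c^2\partial_y^2U\leq2\partial_\theta U$ everywhere for $c\in\{1,\rho\}$. It\^o's formula gives
$$\E[U(y(1),\delta)]\leq1-q_1+O(\varepsilon/\delta).$$
If $\Sel=1$, then $y(1)\geq0$. Since $\one\{y\geq0\}\leq U(y,\delta)+F_\delta(|y|)$, we obtain $\limsup P(\Sel=1)\leq1-q_1$. With (\ref{two}), this is the required upper bound.

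For the lower bound, fix $\kappa>0$ and apply rule (\ref{L}) to the shifted state
$$X'\ed X-(2\kappa,\kappa,0,\ldots,0).$$
This state also obeys (\ref{dx}), so Theorem \ref{thm2} and its proof apply to it. Let $a'$ and $\tau'$ be the corresponding quantities. If $a'(1)=0$, then $X_1(1)$ is strictly the largest coordinate. If $a'(1)>0$, $\tau'<\infty$ and $\omega<\kappa$, then (\ref{pack}) gives $X_2(1)>X_i(1)$ for all $i\geq3$. Finally, $\tau'=\infty$ implies $\sup_rN(r)\leq2\kappa/s_1+\omega$. By Theorem \ref{thm2} and the reflection principle,
$$\liminf P(\Sel=1)\geq u(X'(0),1),\qquad \liminf P(\Sel\in\{1,2\})\geq F_1(2\kappa/s_1).$$
As $\kappa\to0$, the right-hand sides tend to $1-q_1$ and $1$. By (\ref{lead}), this proves (\ref{main}).

The bounds on selection probabilities in the last two paragraphs use the order of the $s_i$ only through $q_1\leq1/2$, and they do not depend on how $\Sel$ breaks ties. If $q_k\leq1/2$, we can apply them with $(k,k-1)$ in place of $(1,2)$. Since $\IPCS\geq p_{k-1}-(p_{k-1}-p_k)P(\Sel=k)+O(\sqrt\varepsilon)$, the last assertion follows.
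\end{IEEEproof}
\noindent\textbf{Remark.} Let $x=0$ and $s_1>s_2$. Selecting alternative 1 without any sampling has IPCS $p_1$, which exceeds the limit (\ref{main}). If the selection policy is optimized too, sampling adds only an exponentially small amount to $p_1$. Indeed, by continuity there is $c>0$ such that alternative 1 remains the most probable best whenever $\varepsilon\leq c$ and $\max_i|\mu_i^{(T)}|\leq c$. Its posterior probability of being best has mean $p_1$, and each $X_i$ is a martingale with quadratic variation at most one. Hence, for $\varepsilon\leq c$, every A\&S policy has
$$\IPCS\leq p_1+2k\exp\big(-c^2/(2\varepsilon)\big).$$
Under $\Sel$, allocation policies thus differ in the limit only in how often they make $\Sel$ return the alternatives that the prior already favors.

\subsection{Opportunity Cost of Optimal Policies}\label{eoc}
Call a policy \emph{IPCS-optimal} if its IPCS tends to the limit in (\ref{main}). The exact solution of the Bellman equation with terminal decision $\Sel$ is one such policy.

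\begin{theorem}\label{thm4}
Suppose that $s_1>s_2$ and $q_k<1/2$, and that $x=0$ or $s_2=\cdots=s_k$. Then the smallest possible gain satisfies
$$\inf_{\mathcal A}G\to h\,\psi_1(b_x),$$
and the gain of every IPCS-optimal policy tends to this same value. For $x=0$, the value is $q_1\sqrt{2/\pi}$.
\end{theorem}
\begin{IEEEproof}
All $\beta_i$ are positive, so (\ref{idw}) gives $G\geq h\psi_1(b_x)+O(\varepsilon)$. Policy (\ref{L}) attains this bound by Theorem \ref{thm2}. By Theorem \ref{thm1}, it remains to show that an IPCS-optimal policy satisfies (i) and (ii).

Since $p_1>p_2$, inequality (\ref{two}) shows that such a policy has $\liminf P(\Sel=1)\geq u(x,1)$. All three integrands in $R_\delta$ are nonnegative, so (\ref{upper}) gives
\begin{equation}\label{zero}
\lim_{\delta\to0}\limsup R_\delta=0.
\end{equation}
Fix $0<\eta<\kappa<1$, and restrict the integrals to $r\leq1-\eta$ and $b\leq1/\eta$. Then $\theta\in[\eta,2]$. On this set, each of the following is bounded below by a positive constant independent of $\delta$: $g_\theta(b)$ when $b>\kappa$; $g_\theta(a)$ when $a>\kappa$; and $f_\theta(a)-f_\theta(b)$ when $b-a>\kappa$. We apply (\ref{zero}), and then remove the restriction by letting $\eta\to0$, using (\ref{tail}) and the tightness of $\sup_rb(r)$. This yields, in probability,
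\begin{equation}\label{three}
\int_0^1J\one\{b>\kappa\}\,dr\to0,\quad\int_0^1(1-J)\one\{I\neq1,\ a>\kappa\}\,dr\to0,\quad\int_0^1\one\{b-a>\kappa\}\,dK\to0.
\end{equation}
The first limit and (\ref{anti}) give (i). The second then gives (iii).

The third limit is weaker than (ii), since it allows $K$ to grow while alternative 1 trails and all the others are tied. To exclude this, define the martingales
$$Y_1(r)\ed\int_0^rJs_I\,dN,\qquad Y_i(r)\ed\int_0^r\one\{a>\kappa\}\,dX_i,\quad i\geq2.$$
Their quadratic variations vanish by (i) and (iii), so $Y^*\ed\max_i\sup_r|Y_i(r)|\to0$ in probability. Consider a connected component of $\{r:a(r)>\kappa\}$. On it, $M=\max_{i\geq2}X_i$, and $X_i$ has the same increments as $Y_i$ for $i\geq2$. Since $K=M-M(0)-Y_1$, the increase of $K$ over the component is at most $4Y^*$.

Unless the component is all of $[0,1]$, we have $a=\kappa$ at one of its endpoints. By the tightness of $X$ in $C[0,1]$, the number of components on which $a$ exceeds $2\kappa$ is therefore bounded in probability. Hence $\int\one\{a>2\kappa\}dK\to0$. Finally, $b>3\kappa$ implies $a>2\kappa$ or $b-a>\kappa$, so (\ref{three}) gives (ii).
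\end{IEEEproof}
\noindent\textbf{Remark.} For $x=0$, giving the whole budget to alternative 1 has limiting gain $\frac12\sqrt{2/\pi}$. This is $1/(2q_1)\geq k/2$ times the gain of any IPCS-optimal policy. The threshold $1/2$ in Theorem \ref{thm4} cannot be raised. The shifted policies in the proof of Theorem \ref{thm3}, with $\kappa\to0$ slowly enough, are always IPCS-optimal, and their limiting gain is $h\sqrt{2/\pi}$ by Theorem \ref{thm2}. Sampling only alternative $k$ has limiting gain $h\sqrt{2/\pi}/(2q_k)$, which is smaller if $q_k>1/2$.\\

\noindent\underline{Two-Factor AOAP:}\\

The two-factor AOAP of \cite{peng2018} follows the first line of (\ref{L}). With $\ell$ denoting the leader, it maximizes the one-step increase, at fixed posterior means, of a weighted sum of the features
\begin{equation}\label{feat}
\min_{i\neq\ell}\frac{\varepsilon(X_\ell-X_i)^2}{\nu_\ell+\nu_i}\qquad\text{and}\qquad\min_{i,j\neq\ell,\ i\neq j}\frac{\nu_\ell^2}{(\nu_\ell+\nu_i)(\nu_\ell+\nu_j)}.
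\end{equation}
Take fixed positive weights, $1>s_2=\cdots=s_k$, and $X$ in a bounded set. A replication of alternative $i$ lowers $\nu_i$ by $(1+O(\varepsilon))s_i^2\varepsilon/T$, so it changes the first feature by only $O(\varepsilon^2/T)$. The second feature is bounded away from zero, and sampling the leader lowers it by an amount of order $\varepsilon/T$. If $\ell\neq1$, sampling alternative 1 raises its logarithm by $(\varepsilon/T)/(1+s_2)$, and any other choice raises it by at most $(\varepsilon/T)s_2/2$, both up to factors $1+O(\varepsilon)$. Thus, for small $\varepsilon$, this policy samples alternative 1 exactly when it is not the leader.

\section{A\&S Policy for Equal Prior Variances}\label{eq}
In this section $s_i=1$ for all $i$. Every policy then has IPCS tending to $1/k$, and the next term of (\ref{taylor}) decides. Let $\chi_k$ be the expected maximum of $k$ independent standard normal variables $Z_j$. At $(0,s)$, the derivative $\partial\pi_i/\partial m_j=\E[Z_j\one\{Z_i=\max_lZ_l\}]$ equals $\chi_k/k$ for $j=i$ and $-\chi_k/(k(k-1))$ otherwise. With $\bar x$ the average of the $x_i$, every A\&S policy therefore satisfies
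\begin{equation}\label{second}
\IPCS=\frac1k+\frac{\chi_k\sqrt\varepsilon}{k-1}\big(\E[X_{\mathcal S}(1)]-\bar x\big)+O(\varepsilon).
\end{equation}
So $\Sel$ is an optimal selection policy up to $O(\varepsilon)$, and both criteria now call for the \emph{largest} gain. Write $x_{[1]}\geq\cdots\geq x_{[k]}$ for the ordered coordinates. A \emph{top-two policy} always samples an alternative with $X_i\geq X_{[2]}$.

\subsection{Finite Budget}
\begin{theorem}\label{thm5}
Let $x=0$. For all $k$, $T$ and $\varepsilon$, every top-two policy satisfies $G\geq(1+\varepsilon)^{-1}\sup_{\mathcal A}G$.
\end{theorem}
\begin{IEEEproof}
Consider the auxiliary problem in which each step adds $cZ$ to one chosen coordinate. With $e_i$ the unit vectors, its Bellman equation is
$$V_0^c(x)=\max_ix_i,\qquad Q_n(x,i)=\E[V_{n-1}^c(x+cZe_i)],\qquad V_n^c(x)=\max_iQ_n(x,i).$$
Each $V_n^c$ is convex, and $V_n^c(0)=cV_n^1(0)$. Following \cite{castanon1995}, we show by induction that $Q_n(x,1)=Q_n(x,2)=V_n^c(x)$ when $x_1\geq\cdots\geq x_k$. For $n=1$, we have $Q_1(x,i)=x_1+\E[(cZ-x_1+x_i)^+]$ for $i\geq2$, and $Q_1(x,1)=Q_1(x,2)$ by the symmetry of $Z$.

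For $n\geq2$, let $S_{ij}=S_{ji}=\E[V_{n-2}^c(x+cZe_i+cZ'e_j)]$, where $Z'$ is an independent copy of $Z$. After a step in coordinate $i\neq1$, coordinate 1 is still among the two largest, so $Q_n(x,i)=S_{i1}\leq Q_n(x,1)$. After a step in coordinate 1, coordinate 2 is among the two largest, so $Q_n(x,1)=S_{12}=Q_n(x,2)$. This completes the induction.

The steps of $X$ have standard deviations between $c_-=T^{-1/2}/(1+\varepsilon)$ and $c_+=T^{-1/2}$. For convex $V$, $\E[V(x+cZe_i)]$ is nondecreasing in $c\geq0$. Hence $V_{T-t}^{c_+}(X(t/T))$ is a supermartingale under every policy, and $V_{T-t}^{c_-}(X(t/T))$ is a submartingale under a top-two policy. The ratio of the two initial values is $c_-/c_+$, which proves the theorem.
\end{IEEEproof}

\subsection{Characterization of Optimal Policies}
For $j=1,\ldots,k-1$, let $D_j\ed\sum_{l\leq j}(x_{[l]}-x_{[j+1]})$, and let $D_0=0$. Define
$$v(x,\theta)\ed x_{[1]}+\sum_{j=1}^{k-1}\frac{\psi_\theta(D_j)}{j(j+1)}.$$

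\begin{theorem}\label{thm6}
Every policy has $\E[M(1)]\leq v(x,1)$. Moreover, $\E[M(1)]\to v(x,1)$ if and only if
\begin{equation}\label{tt}
\int_0^1\one\{X_I<X_{[2]}-\kappa\}\,dr\to0\quad\text{in probability, for every }\kappa>0.
\end{equation}
Condition (\ref{tt}) holds for every top-two policy, and for the single-feature AOAP with ties broken in favor of the leader. In particular, for $x=0$, the optimal IPCS over all A\&S policies is
$$\frac1k\Big(1+\chi_k\sqrt{2\varepsilon/\pi}\Big)+o(\sqrt\varepsilon),$$
and AOAP attains this expansion.
\end{theorem}
\begin{IEEEproof}
The first two derivatives of $v$ in the coordinate of rank $i$ are
$$\frac{F_\theta(D_{i-1})}{i}-\sum_{j=i}^{k-1}\frac{F_\theta(D_j)}{j(j+1)}\qquad\text{and}\qquad\frac{i-1}{i}f_\theta(D_{i-1})+\sum_{j=i}^{k-1}\frac{f_\theta(D_j)}{j(j+1)}.$$
Since $D_i-D_{i-1}=i(x_{[i]}-x_{[i+1]})$, the expressions for ranks $i$ and $i+1$ agree when $x_{[i]}=x_{[i+1]}$. Thus $v$ is twice continuously differentiable in each coordinate, with second derivative in $[0,f_\theta(0)]$. Subtracting this second derivative from $2\partial_\theta v$ leaves
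$$\Lambda=\sum_{j=1}^{i-1}\frac{f_\theta(D_j)-f_\theta(D_{i-1})}{j(j+1)}.$$
Let $z=(x_{[2]}-x_{[i]})^+$. The $D_j$ are nondecreasing, and $z\leq D_{i-1}-D_1\leq kz$ for $i\geq2$. Hence
\begin{equation}\label{lam}
\tfrac12\big(f_\theta(D_1)-f_\theta(D_1+z)\big)\leq\Lambda\leq f_\theta(D_1)-f_\theta(D_1+kz).
\end{equation}
Only one coordinate moves in each step. It\^o's formula, with $\theta=1-r$ and $\Lambda$ evaluated for the sampled coordinate, gives
$$v(x,1)-\E[M(1)]=\frac12\,\E\int_0^1\big(\Lambda+(1-\gamma^2)\,\partial_I^2v\big)\,dr.$$
Both terms are nonnegative, and the second contributes $O(\varepsilon)$. The upper bound in (\ref{lam}) is at most $\min(\theta^{-1/2},kz/\theta)$, so (\ref{tt}) is sufficient. The lower bound is bounded away from zero when $z>\kappa$, $D_1$ is bounded and $\theta$ is bounded away from zero. By the tightness of $X$, (\ref{tt}) is also necessary.

During a step, $z$ changes by at most $2\omega$, so top-two policies satisfy (\ref{tt}). The single-feature AOAP maximizes the one-step increase of the first feature in (\ref{feat}). Sampling the leader does not decrease this feature, and sampling a nonleader that does not attain the minimum leaves it unchanged. So AOAP samples either the leader or a minimizer $i$. All posterior variances lie in $[(1+\varepsilon)^{-1},1]$, so a minimizer has $X_\ell-X_i\leq\sqrt{1+\varepsilon}\,D_1$. Hence $z\leq\varepsilon D_1$ at the start of each step, and (\ref{tt}) holds. The last assertion follows from (\ref{second}) and $v(0,1)=(1-1/k)\sqrt{2/\pi}$.
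\end{IEEEproof}
\noindent\textbf{Remark.} With equal prior variances and a common sampling variance, no added feature and no deeper look-ahead can improve AOAP to first order. By (\ref{idw}) and Theorems \ref{thm2} and \ref{thm6}, the worst and best limiting gains at $x=0$ are $\sqrt{2/\pi}/k$ and $(k-1)\sqrt{2/\pi}/k$.

\section{Numerical Results}\label{num}
The numbers below are evaluations of the preceding formulas for $k=10$ and $x=0$. They are not simulation estimates.\\

\noindent\underline{Example 1: Equal Prior Variances.}\\

The optimal limiting gain is $0.9\sqrt{2/\pi}\approx0.718$, while that of EA is $\chi_{10}/\sqrt{10}\approx0.487$. The reduction in EOC is proportional to $\sqrt T$ in this regime, so EA needs about $2.2$ times the budget to match AOAP. With prior standard deviation $0.01$, unit sampling variance and $T=200$, we have $\varepsilon=0.02$. Theorem \ref{thm5} then guarantees that always sampling the leader achieves at least $98\%$ of the optimal reduction in EOC.\\

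\noindent\underline{Example 2: One Alternative with a Larger Prior Variance.}\\

In the low-confidence experiments of \cite{peng2018}, alternative 1 has twice the prior standard deviation of the others. Thus $s=(1,\frac14,\ldots,\frac14)$, $q_1=1/37$ and $q_{10}=4/37$, and Theorems \ref{thm3} and \ref{thm4} apply. With $\Phi$ the normal distribution function, $p_1=\E[\Phi(2Z)^9]\approx0.239$ and $p_2=(1-p_1)/9\approx0.085$. The limits are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Allocation policy & $P(\Sel=1)$ & IPCS & Gain $G$\\
\hline
EA & $\E[\Phi(4Z)^9]\approx0.36$ & $0.14$ & $0.19$\\
Alternative 1 only & $1/2$ & $0.16$ & $0.40$\\
Any IPCS-optimal policy & $36/37$ & $0.23$ & $0.02$\\
\hline
\end{tabular}
\end{center}
The worst limiting IPCS is $p_2$, which is below that of a random guess. An IPCS-optimal policy obtains $2/37$ of the reduction in EOC that comes from sampling alternative 1 alone. The first of those experiments has $\varepsilon=0.08$ and spends half of the budget on an initial stage of EA, so the table describes its limiting regime and does not predict its curves.

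\section{Conclusion}\label{con}
We have found the optimal allocation in the low-confidence limit of Bayesian R\&S with a common known sampling variance. With equal prior variances, IPCS and EOC agree, and AOAP is first-order optimal. With unequal prior variances and selection by the posterior mean, the optimal IPCS is attained by protecting the lead of the alternative that the prior favors. Under the conditions of Theorem \ref{thm4}, every policy that attains it makes the smallest possible first-order reduction in EOC. Comparisons of procedures in this scenario should therefore report the EOC, or use the optimal selection policy.

Several cases remain open. We have not found the largest gain for unequal prior variances, or the optimal IPCS when both the prior means and the prior variances are arbitrary. Unequal or unknown sampling variances, and the trade-off between the two criteria away from the IPCS optimum, are also left for future work.

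\begin{thebibliography}{99}
\bibitem[Armstrong and Zeitouni(2016)]{armstrong2016} Armstrong, S. N. and Zeitouni, O. (2016). Local asymptotics for controlled martingales. \emph{Annals of Applied Probability}, 26.

\bibitem[arXiv:2612.07553(2026)]{scan2026} The Brownian scanning problem over a fixed horizon (2026). Preprint, arXiv:2612.07553.

\bibitem[Casta\~n\'on(1995)]{castanon1995} Casta\~n\'on, D. A. (1995). Optimal search strategies in dynamic hypothesis testing. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 25(7):1130--1138.

\bibitem[Chen et~al.(2000)]{chen2000} Chen, C.-H., Lin, J., Y\"ucesan, E., and Chick, S. E. (2000). Simulation budget allocation for further enhancing the efficiency of ordinal optimization. \emph{Discrete Event Dynamic Systems}, 10(3):251--270.

\bibitem[Ernst et~al.(2020)]{ernst2020} Ernst, P. A., Rogers, L. C. G., and Zhou, Q. (2020). When is it best to follow the leader? \emph{Stochastic Processes and their Applications}, 130.

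\bibitem[Frazier et~al.(2008)]{frazier2008} Frazier, P. I., Powell, W. B., and Dayanik, S. (2008). A knowledge-gradient policy for sequential information collection. \emph{SIAM Journal on Control and Optimization}, 47(5):2410--2439.

\bibitem[Glynn and Juneja(2004)]{glynn2004} Glynn, P. W. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. In \emph{Proceedings of the Winter Simulation Conference}.

\bibitem[Ke et~al.(2016)]{ke2016} Ke, T. T., Shen, Z.-J. M., and Villas-Boas, J. M. (2016). Search for information on multiple products. \emph{Management Science}, 62(12):3576--3603.

\bibitem[Li and Wan(2026)]{li2026} Li, Z. and Wan, Y. (2026). Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. Preprint, arXiv:2611.41669.

\bibitem[McNamara(1983)]{mcnamara1983} McNamara, J. M. (1983). Optimal control of the diffusion coefficient of a simple diffusion process. \emph{Mathematics of Operations Research}, 8(3):373--380.

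\bibitem[Peng et~al.(2015)]{peng2015} Peng, Y., Chen, C.-H., Fu, M. C., and Hu, J.-Q. (2015). Non-monotonicity of probability of correct selection. In \emph{Proceedings of the Winter Simulation Conference}.

\bibitem[Peng et~al.(2016)]{peng2016} Peng, Y., Chen, C.-H., Fu, M. C., and Hu, J.-Q. (2016). Dynamic sampling allocation and design selection. \emph{INFORMS Journal on Computing}, 28(2):195--208.

\bibitem[Peng et~al.(2018a)]{peng2018} Peng, Y., Chong, E. K. P., Chen, C.-H., and Fu, M. C. (2018a). Ranking and selection as stochastic control. \emph{IEEE Transactions on Automatic Control}, 63(8):2359--2373. arXiv:1710.02619.

\bibitem[Peng et~al.(2018b)]{peng2018b} Peng, Y., Chen, C.-H., Fu, M. C., and Hu, J.-Q. (2018b). Gradient-based myopic allocation policy: An efficient sampling procedure in a low-confidence scenario. \emph{IEEE Transactions on Automatic Control}, 63(9):3091--3097.

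\bibitem[Plackett(1954)]{plackett1954} Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41:351--360.

\bibitem[Russo(2020)]{russo2020} Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68(6):1625--1647.
\end{thebibliography}
\end{document}
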